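# Simultaneous Approximation of All Epsilon-Capacities for Mixed Memoryless Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\varepsilon$-capacity of a mixed memoryless channel is attained by a code designed for one value of $\varepsilon$. This paper asks what fraction of it can be kept by a single rateless code, whose truncations must serve every $\varepsilon$ at once. The channel is a mixture of at most countably many stationary memoryless channels with a finite input alphabet and a general output alphabet. The attainable trade-offs between rate and error probability are characterized in terms of time-varying input distributions. Every such channel admits one code that attains $1/4$ of the $\varepsilon$-capacity for all $\varepsilon$, and under the maximum error criterion no larger fraction holds for all channels. The fraction $1/e$ is attained with maximum error $4\varepsilon$ or with average error $e\varepsilon$, and no constant multiple of $\varepsilon$ permits a larger fraction for all channels. For well-ordered channels, $1/e$ is the best guaranteed fraction with error $\varepsilon$ under either criterion. For general channels with average error $\varepsilon$, the best guaranteed fraction is only shown to lie between $1/4$ and $1/e$.

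## I. Introduction

The *$\varepsilon$-capacity* $C(\varepsilon)$ is the largest rate at which the decoding error probability can be kept asymptotically at most $\varepsilon$. A *mixed memoryless channel* selects a stationary memoryless component at random and keeps it throughout the transmission, and its $\varepsilon$-capacity generally varies with $\varepsilon$. Ahlswede [1] determined $C(0)$, and Winkelbauer [11] determined $C(\varepsilon)$ for a restricted class. Yagi and Nomura [13] gave a single-letter formula for all countable mixtures with a finite input alphabet. It was extended to general mixtures of discrete channels in [12]. The formula maximizes a quantile of the mutual information over the input distribution, and the maximizer changes with $\varepsilon$. Thus each point of the curve $C(\varepsilon)$ comes with its own code.

A *rateless code* assigns an infinite codeword to each message. A receiver that stops early operates at a high rate and a large error probability, while one that waits operates at a low rate and a small error probability. How closely can one such code follow the whole curve $C(\varepsilon)$? This question appears not to have been asked.

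Earlier work on unknown channels compares a code with the capacity of the channel actually in use. Shulman and Feder [9] bound the loss due to a fixed uniform input. Langberg and Sabag [6] characterize the best competitive ratio of rateless codes for a finite family of discrete memoryless channels, using input distributions that switch at predetermined times (see also [7]). In general no constant fraction of their benchmark is attainable (Remark 2).

This paper shows that a constant fraction of the $\varepsilon$-capacity is always attainable, whatever the alphabets and the number of components. The largest fraction that can be guaranteed for all $\varepsilon$ simultaneously is as follows.

| Channels | Error allowed | Criterion | Largest guaranteed fraction |
|---|---|---|---|
| all | $\varepsilon$ | maximum | $1/4$ |
| all | $K\varepsilon$, fixed $K\ge4$ | maximum | $1/e$ |
| all | $K\varepsilon$, fixed $K\ge e$ | average | $1/e$ |
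| well-ordered | $\varepsilon$ | either | $1/e$ |
| all | $\varepsilon$ | average | in $[1/4,1/e]$, not determined |

It is also shown that, on every channel, one code is within a factor $e$ of the $\varepsilon$-capacity benchmark in every $p$-norm of the decoding time. This factor is optimal for $p\ge1$.

The coding theorem is proved by the information spectrum method [3], [10]. The constants $4$ and $e$ are those of deterministic and randomized *online bidding*, studied by Chrobak, Kenyon, Noga and Young [2]. The doubling rule, the geometric rounding of costs and the pattern of both lower bounds are taken from that problem. In online bidding the factor $e$ holds only in expectation. Here it is obtained deterministically, because mutual information accumulates across input distributions. It also survives, in the forms stated above, when the sets of components served at different rates are not nested.

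## II. Preliminaries

### A. Mixed Memoryless Channel and $\varepsilon$-Capacity

Let $\mathcal X$ be finite, let $\mathcal Y$ be a measurable space, and let $\mathcal P(\mathcal X)$ be the set of distributions on $\mathcal X$. Logarithms are natural. Given channels $W_\ell:\mathcal X\to\mathcal Y$ indexed by $\ell\in\Omega\subseteq\{1,2,\dots\}$, and weights $w_\ell>0$ summing to one, the mixed memoryless channel $\boldsymbol W$ is
$$W^n(\cdot|\boldsymbol x)=\sum_{\ell\in\Omega}w_\ell W_\ell^n(\cdot|\boldsymbol x),\qquad W_\ell^n(\cdot|\boldsymbol x)=\prod_{m=1}^nW_\ell(\cdot|x_m).$$
Neither terminal knows the component, and there is no feedback. We write $w(S)=\sum_{\ell\in S}w_\ell$.

Let $I_\ell(P)$ be the mutual information of $W_\ell$ with input $P$, and let $C_\ell=\max_PI_\ell(P)$. The function $I_\ell$ is concave and at most $\log|\mathcal X|$. It is continuous by dominated convergence, taking densities with respect to $\sum_xW_\ell(\cdot|x)$.

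The information density $\imath=\log P(X|Y)-\log P(X)$ is a difference of two nonpositive terms, and $p\log^2p\le4/e^2$ on $[0,1]$. Hence, for every input and every component,
$$\mathsf E\,\imath^2\le V:=8|\mathcal X|/e^2\tag{1}$$
(cf. [3, Remark 3.1.1]).

By [13, Theorem 1 and Remark 1], for $\varepsilon\in[0,1)$ and under either error criterion,
$$C(\varepsilon)=\sup_{P}\ \sup\{R\mid w\{\ell:I_\ell(P)\le R\}\le\varepsilon\}.\tag{2}$$
We shall mostly use the inverse function
$$G(R):=\min_{P\in\mathcal P(\mathcal X)}w\{\ell:I_\ell(P)<R\}\qquad(R\ge0).\tag{3}$$

**Lemma 1.**

- (a) The minimum in (3) is attained by a Borel map $R\mapsto P_R^*$.
- (b) For $\varepsilon\in[0,1)$ and $R\ge0$, we have $G(R)\le\varepsilon$ if and only if $R\le C(\varepsilon)$.

(Proof) See Appendix A. □

### B. Rateless Codes

A rateless code with $M$ messages consists of codewords $\boldsymbol x_1,\dots,\boldsymbol x_M\in\mathcal X^\infty$ and a decoder $\mathcal Y^n\to\{1,\dots,M\}$ for each $n\ge1$. Let $P_e(n|i)$ be the error probability over $W^n$ when message $i$ is sent. Depending on the criterion, $P_e(n)$ denotes the average or the maximum of $P_e(n|i)$ over $i$. A *code sequence* contains one rateless code for each $M\ge2$.

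**Definition 1.** A function $E:(0,\infty)\to[0,\infty)$ is an *achievable profile* if one code sequence satisfies
$$\limsup_{M\to\infty}P_e\big(\lceil(\log M)/R'\rceil\big)\le E(R)\qquad\text{for all }0<R'<R.$$
□

**Definition 2.** Let $\rho\in(0,1]$ and $K\ge1$. The pair $(\rho,K)$ is *achievable* if one code sequence satisfies
$$\limsup_{M\to\infty}P_e\big(\lceil(\log M)/R\rceil\big)\le K\varepsilon\qquad\text{for all }\varepsilon\in[0,1)\text{ and }0<R<\rho\,C(\varepsilon).$$
□

By Lemma 1(b), $(\rho,K)$ is achievable if and only if $R\mapsto KG(R/\rho)$ is an achievable profile. Achievability under the maximum error criterion implies achievability under the average error criterion.

## III. Main Theorems

### A. General Mixed Memoryless Channels

Time is measured in units of $\log M$ channel uses. A *schedule* is a Borel map $\sigma:(0,\infty)\to\mathcal P(\mathcal X)$, defined up to null sets. Schedules are topologized by locally uniform convergence of $t\mapsto\int_0^t\sigma(s)\,ds$. By the Arzelà–Ascoli theorem they form a compact metrizable space $\mathcal S$. Define
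$$J_\ell(\sigma,t):=\int_0^tI_\ell(\sigma(s))\,ds,\qquad T_\ell(\sigma):=\inf\{t\mid J_\ell(\sigma,t)\ge1\}.$$
Component $\ell$ is *complete* at time $t$ if $T_\ell(\sigma)\le t$. For a probability measure $\mu$ on $\mathcal S$, put
$$F_\sigma(t):=w\{\ell:J_\ell(\sigma,t)<1\},\qquad F_\mu(t):=\int F_\sigma(t)\,d\mu(\sigma).$$
The required measurability follows from Lemma 4 below.

**Theorem 1.** *Let $\boldsymbol W$ be a mixed memoryless channel with $|\mathcal X|<\infty$. A profile $E$ is achievable under the average error criterion if and only if some $\mu$ satisfies*
$$F_\mu(1/R)\le E(R)\qquad(\forall R>0).$$
*It is achievable under the maximum error criterion if and only if $\mu$ can be taken to be a point mass.*

(Proof) See Sect. V. □

Jensen's inequality gives $F_\sigma(1/R)\ge G(R)$, with equality for the constant schedule $P_R^*$. Hence Theorem 1 reduces to (2) when only one rate is constrained. It also shows that $(\rho,K)$ is achievable if and only if
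$$F_\mu(t/\rho)\le K\,G(1/t)\qquad(\forall t>0)\tag{4}$$
for some $\mu$, which must be a point mass under the maximum error criterion.

**Theorem 2.**

- (a) *For every $\boldsymbol W$, the pair $(1/4,1)$ is achievable under the maximum error criterion.*
- (b) *For every $\rho>1/4$, there is a $\boldsymbol W$ with finitely many components and binary output for which $(\rho,1)$ is not achievable under that criterion.*

A constant factor in the error probability raises the threshold to $1/e$, and no constant factor raises it further.

**Theorem 3.**

- (a) *For every $\boldsymbol W$, the pair $(1/e,4)$ is achievable under the maximum error criterion, and $(1/e,e)$ is achievable under the average error criterion.*
- (b) *For every $\rho>1/e$ and $K\ge1$, there is a $\boldsymbol W$ with finitely many components and binary output for which $(\rho,K)$ is not achievable under either criterion. This channel can be taken to be well-ordered in the sense of Definition 3 below.*

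(Proof) Theorems 2 and 3 are proved in Sect. VI. □

**Remark 1.** The input distribution must vary with time. If $\mu$ in (4) is restricted to constant schedules, then no pair $(\rho,K)$ works for all channels. This is shown in Sect. VI-A. □

### B. Special Case: Well-Ordered Mixed Memoryless Channels

**Definition 3 ([13]).** $\boldsymbol W$ is *well-ordered* if for every $\ell$ there is a $P$ such that $I_j(P)\ge C_\ell$ for all $j$ with $C_j\ge C_\ell$. □

Call $\sigma^*(t):=P^*_{1/t}$ the *tracking schedule*. At each moment it uses the input distribution that would be optimal if the transmission ended then.

**Theorem 4.** *If $\boldsymbol W$ is well-ordered, then $T_\ell(\sigma^*)\le e/C_\ell$ for every $\ell$, and $(1/e,1)$ is achievable under both criteria. Under neither criterion is a larger fraction achievable for all well-ordered channels.*

(Proof) See Sect. VI. □

### C. Moments of the Decoding Time

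Without the ordering assumption, the tracking schedule still attains $1/e$ in an averaged sense, with no factor $K$. For a measurable profile $E$ and $p>0$, let
$$m_p(E):=p\int_0^\infty E(R)R^{-p-1}\,dR.$$
For $E(R)=F_\mu(1/R)$, this is the moment $\int\sum_\ell w_\ell T_\ell^p\,d\mu$. Every measurable achievable profile satisfies
$$m_p(E)\ge m_p(G)=\int_0^1C(\varepsilon)^{-p}\,d\varepsilon .$$

**Theorem 5.** *For every $\boldsymbol W$, the profile $E^*(R):=F_{\sigma^*}(1/R)$ is achievable under both criteria and satisfies*
$$\int_0^RE^*(r/e)\,\frac{dr}r\le\int_0^RG(r)\,\frac{dr}r\qquad(\forall R>0),\tag{5}$$
$$m_p(E^*)\le e^p\,m_p(G)\qquad(\forall p>0).\tag{6}$$
*For $p\ge1$ and $\lambda<e$, there is a $\boldsymbol W$ on which every measurable profile achievable under either criterion has $m_p(E)>\lambda^pm_p(G)$.*

(Proof) See Sect. VI. □

### D. Maximum versus Average Error

The two criteria give the same $\varepsilon$-capacity, but they differ for rateless codes.

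**Proposition 1.** *The channel in Theorem 2(b) can be chosen so that $(1/3,1)$ is achievable under the average error criterion.*

(Proof) See Appendix D. □

Theorems 2(a) and 3(b) place the largest fraction guaranteed with average error $\varepsilon$ in $[1/4,1/e]$. Its exact value is left open. The factors $K=4$ and $K=e$ in Theorem 3(a) are not claimed to be the smallest possible.

## IV. Error Bounds for Mixed Channel

The first bound is a message-by-message form of the converse bounds in [8], [10]. As in [13], it uses a separate reference measure for each component.

**Lemma 2.** Fix a code and a length $n$. Let $Q_\ell$ and $Q_{\ell,i}$ be probability measures on $\mathcal Y^n$ with $W_\ell^n(\cdot|\boldsymbol x_i)\ll Q_{\ell,i}\le\Lambda Q_\ell$. For every real $\theta$, there are $\alpha_i\ge0$ with $\sum_i\alpha_i\le\Lambda e^\theta$ such that
$$P_e(n|i)\ge\sum_\ell w_\ell\,W_\ell^n\Big\{\log\frac{dW_\ell^n(\cdot|\boldsymbol x_i)}{dQ_{\ell,i}}\le\theta\,\Big|\,\boldsymbol x_i\Big\}-\alpha_i .$$

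(Proof) Let $D_i$ be the decoding set of message $i$. The part of $D_i$ where the log-ratio is at most $\theta$ has $W_\ell^n(\cdot|\boldsymbol x_i)$-probability at most $\Lambda e^\theta Q_\ell(D_i)$. Take $\alpha_i=\Lambda e^\theta\sum_\ell w_\ell Q_\ell(D_i)$, and use the disjointness of the $D_i$. □

The second bound holds for all lengths in a long range at once.

**Lemma 3.** Let $k=\log M$ and $a=1+3k^{-1/4}$. There are numbers $\delta_M\to0$, depending only on $M$ and $\boldsymbol W$, with the following property. For any $M'\le2M$ and any schedules $\sigma_1,\dots,\sigma_{M'}$, there are a rateless code with $M'$ messages and numbers $\beta_i\ge0$ with average at most $\delta_M$ such that
$$P_e(n|i)\le w\{\ell:J_\ell(\sigma_i,n/k)<a\}+\beta_i\qquad(\forall i,\ \forall n\le k^{5/4}).$$
The bound remains valid when messages are deleted from the code.

(Proof) See Appendix B. □

## V. Proof of Theorem 1

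### A. Converse Part

Divide $(0,t]$ into $2^r$ equal intervals. Let $J^{(r)}_\ell(\sigma,t)$ be the value of $J_\ell(\sigma,t)$ after $\sigma$ is replaced by its average on each interval.

**Lemma 4.** $J^{(r)}_\ell(\sigma,t)$ is continuous in $\sigma$, and it decreases to $J_\ell(\sigma,t)$ as $r\to\infty$.

(Proof) The averages are continuous in $\sigma$, and $I_\ell$ is continuous. Monotonicity follows from concavity. The averages converge to $\sigma$ almost everywhere by Lebesgue's differentiation theorem, so bounded convergence gives the limit. □

Suppose that a code sequence achieves $E$, and put $k=\log M$. Let $\sigma_{M,i}(s)$ be the point mass at the $\lceil ks\rceil$-th symbol of $\boldsymbol x_i$. Let $\mu_M$ be the empirical distribution of $\sigma_{M,1},\dots,\sigma_{M,M}$. By compactness, $\mu_M$ converges weakly to some $\mu$ along a subsequence, to which we restrict $M$.

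Fix $R>0$, $t>1/R$, an integer $r$, a number $\gamma>0$ and a finite set $\Omega_0\subseteq\Omega$. Put $n=\lceil kt\rceil$. Cut $\{1,\dots,n\}$ into consecutive blocks $B_1,\dots,B_{2^r}$, where $B_j$ ends at $\lceil ktj2^{-r}\rceil$.

Let $P_{i,j}$ be the type of $\boldsymbol x_i$ on $B_j$, and let $\mathcal T_j$ be the set of types of length $|B_j|$. Following Hayashi [4], set
$$Q_{\ell,i}=\prod_j(P_{i,j}W_\ell)^{\times|B_j|},\qquad Q_\ell=\prod_j\frac1{|\mathcal T_j|}\sum_{P\in\mathcal T_j}(PW_\ell)^{\times|B_j|}.$$
Then Lemma 2 applies with $\Lambda=(n+1)^{2^r|\mathcal X|}$. With $\theta=k(1-\gamma)$, it gives $\sum_i\alpha_i=o(M)$.

Under $W_\ell^n(\cdot|\boldsymbol x_i)$, the log-ratio in Lemma 2 is a sum of independent terms. Its variance is at most $nV$ by (1), and its mean is
$$\sum_j|B_j|\,I_\ell(P_{i,j})=k\,J_\ell^{(r)}(\sigma_{M,i},t)+o(k).$$
The remainder is uniform in $i$ and in $\ell\in\Omega_0$. Indeed, $P_{i,j}$ differs from the corresponding average of $\sigma_{M,i}$ by $O(1/k)$, and $I_\ell$ is uniformly continuous. Chebyshev's inequality therefore yields, uniformly in $i$,
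$$P_e(n|i)\ge h(\sigma_{M,i})-\alpha_i-o(1),\tag{7}$$
where
$$h(\sigma):=w\{\ell\in\Omega_0:J_\ell^{(r)}(\sigma,t)<1-2\gamma\}.$$

By Lemma 4, $h$ is lower semicontinuous. Under the average error criterion, averaging (7) and using weak convergence gives $\int h\,d\mu\le E(R)$.

Under the maximum error criterion, fix $\sigma_0$ in the support of $\mu$. There is an open neighborhood $U$ of $\sigma_0$ on which $h\ge h(\sigma_0)$, and $\liminf\mu_M(U)\ge\mu(U)>0$. Since $\sum_i\alpha_i=o(M)$, some message with $\sigma_{M,i}\in U$ has $\alpha_i=o(1)$. Thus $h(\sigma_0)\le E(R)$.

Now let $r\to\infty$, $\gamma\downarrow0$, $\Omega_0\uparrow\Omega$, and finally $t\downarrow1/R$. Monotone convergence and the continuity of $J_\ell$ in $t$ give $F_\mu(1/R)\le E(R)$ in the first case and $F_{\sigma_0}(1/R)\le E(R)$ in the second. Neither $\mu$ nor $\sigma_0$ depends on $R$. □

### B. Direct Part

With $a$ as in Lemma 3, define the slowed schedule $\sigma^a(s)=\sigma(s/a)$. Then $J_\ell(\sigma^a,u)=aJ_\ell(\sigma,u/a)$.

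Given $R'<R$, choose a rational $t$ with $1/R<t<1/R'$, and let $n=\lceil k/R'\rceil$. For large $M$ we have $n\le k^{5/4}$ and $n/(ka)\ge t$. Hence every schedule satisfies
$$w\{\ell:J_\ell(\sigma^a,n/k)<a\}\le F_\sigma(t)\le F_\sigma(1/R).\tag{8}$$

For the maximum error criterion, apply Lemma 3 to $2M$ copies of $\sigma^a$, and keep $M$ messages with $\beta_i\le2\delta_M$. By (8), $P_e(n)\le F_\sigma(1/R)+2\delta_M$.

For the average error criterion, use the strong law of large numbers to choose $\sigma_1,\sigma_2,\dots$ such that
$$\frac1M\sum_{i\le M}F_{\sigma_i}(t)\to F_\mu(t)\qquad\text{for every rational }t>0.$$
Apply Lemma 3 to $\sigma_1^a,\dots,\sigma_M^a$. By (8), $\limsup P_e(n)\le F_\mu(t)\le F_\mu(1/R)$.

In both cases the code sequence is independent of $R$ and $R'$. □

## VI. Proofs of Theorems 2–5

### A. Converse Part

Let $(c_{\ell j})$ be an $L\times L$ matrix with entries in $[0,\log2]$. Take $\mathcal X=\{1,\dots,L\}\times\{0,1\}$ and $\mathcal Y=\{0,1\}$. On input $(j,u)$, let $W_\ell$ send $u$ through a binary symmetric channel of capacity $c_{\ell j}$. We call $j$ the *group* of the input. Since $H(Y)\le\log2$,
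$$I_\ell(P)\le\sum_jP(j)\,c_{\ell j},\tag{9}$$
with equality when $u$ is uniform and independent of $j$. Making $u$ uniform and independent can only increase every $J_\ell$, so we may assume equality in (9).

**Remark 2.** For $c_{\ell j}=\frac12\boldsymbol 1\{j=\ell\}$, each component alone can be completed at time $2$, but completing all of them takes time $2L$. So no constant fraction of the individual capacities $C_\ell$ can be guaranteed in general. □

For $q>1$, put $t_j=2q^j$ for $j\ge0$. Two families of channels will be used:
$$\text{Channel A: }\ c_{\ell j}=\boldsymbol 1\{j=\ell\}/t_j,\qquad\qquad\text{Channel B: }\ c_{\ell j}=\boldsymbol 1\{j\ge\ell\}/t_j .$$

*Proof of Theorem 2(b).* Let $\lambda=1/\rho<4$, and choose $q\in(1,3]$ with $\kappa:=\lambda q<4$. Use Channel A with $w_\ell\propto(L+1)^\ell$, so that $w_\ell>\sum_{j<\ell}w_j$.

Suppose that a schedule satisfies (4) with $K=1$. Since $G(1/t_\ell)\le1-w_\ell$, some component of index at least $\ell$ is complete at time $\lambda t_\ell$.

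Set $j_0=0$. While $j_i<L$, let $j_{i+1}$ be the largest index that is complete at time $\lambda t_{j_i+1}=\kappa t_{j_i}$. These indices increase strictly until $j_N=L$ for some $N$. Completing component $j$ requires time $t_j$ on group $j$, so
$$s_{i+1}:=t_{j_1}+\dots+t_{j_{i+1}}\le\kappa\,t_{j_i}\qquad(0\le i<N).\tag{10}$$
In particular $q^L\le\kappa^N$, and so $N\to\infty$ as $L\to\infty$.

The last step is the ratio argument of [2, Lemma 3], credited there to Azar. Let $r_i=s_i/s_{i-1}>1$ for $i\ge2$. By (10), $r_2\le\kappa$ and
$$r_{i+1}\le\kappa(1-1/r_i)\le(\kappa/4)\,r_i\qquad(2\le i<N).$$
Thus $1<\kappa(\kappa/4)^{N-2}$, which fails for large $L$. □

Channel B has $C_\ell=1/t_\ell$. It is well-ordered, because the uniform input on group $\ell$ gives mutual information $1/t_\ell$ to every component of index at most $\ell$. Consequently $G(R)=w\{\ell:1/t_\ell<R\}$. The next lemma is a fractional version of the dual bound in [2, Lemmas 5 and 6].

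**Lemma 5.** For Channel B with $q=1+L^{-1/2}$, there are a positive probability vector $(v_1,\dots,v_L)$ and a number $\lambda_L$, with $\lambda_L\to e$ as $L\to\infty$, such that for all mixing weights every schedule satisfies
$$\sum_\ell v_\ell\,T_\ell(\sigma)/t_\ell\ge\lambda_L .$$

(Proof) See Appendix C. □

*Proof of Theorem 3(b).* Choose $L$ with $\lambda_L>1/\rho$, and then $\delta\in(0,1)$ with $LK\delta/(1-\delta)<1$. Use Channel B with $w_\ell\propto\delta^\ell$. If $\mu$ satisfies (4), then
$$w_\ell\,\mu\{T_\ell>t_\ell/\rho\}\le F_\mu(t_\ell/\rho)\le K\sum_{j>\ell}w_j\le w_\ell\,\frac{K\delta}{1-\delta}.$$
By the union bound, some schedule has $T_\ell\le t_\ell/\rho$ for all $\ell$. This contradicts Lemma 5. □

The case $K=1$ gives the last assertion of Theorem 4.

For Remark 1, use Channel B with $q=2$ and the same weights. By (9), $\sum_\ell t_\ell I_\ell(P)<2$ for every $P$. Hence every constant schedule has $T_\ell>Lt_\ell/2$ for some $\ell$, and the same union bound forces $\rho<2/L$.

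*Proof of the last assertion of Theorem 5.* Use Channel B with $\lambda_L>\lambda$ and $w_\ell\propto v_\ell t_\ell^{-p}$. Then $m_p(G)=\sum_\ell w_\ell t_\ell^p$. Theorem 1, Jensen's inequality and Lemma 5 give
$$m_p(E)\ge m_p(G)\int\sum_\ell v_\ell(T_\ell/t_\ell)^p\,d\mu\ge\lambda_L^p\,m_p(G).$$
□

### B. Direct Part

*Proof of Theorem 2(a).* For each integer $j$, use $P^*_{2^{-j}}$ during $(2^j,2^{j+1}]$. A component with $I_\ell(P^*_{2^{-j}})\ge2^{-j}$ is complete at time $2^{j+1}$. Given $t>0$, choose $j$ with $t\le2^j<2t$. Then
$$F_\sigma(4t)\le F_\sigma(2^{j+1})\le G(2^{-j})\le G(1/t),$$
which is (4). □

The remaining proofs rest on the following observation:
$$I_\ell(\sigma(s))\ge1/s\ \ (\forall s\ge t)\quad\Longrightarrow\quad J_\ell(\sigma,et)\ge\int_t^{et}\frac{ds}s=1.\tag{11}$$

*Proof of Theorem 4.* Fix $R>0$, and consider the compact sets $\{P:I_\ell(P)\ge R\}$ for those $\ell$ with $C_\ell\ge R$. Any finitely many of them intersect, by Definition 3 applied to the one of least capacity. Hence all of them intersect, and $G(R)=w\{\ell:C_\ell<R\}$.

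All weights are positive, so the minimizer $P_R^*$ satisfies $I_\ell(P^*_R)\ge R$ whenever $C_\ell\ge R$. Now (11) gives $T_\ell(\sigma^*)\le e/C_\ell$. Therefore $F_{\sigma^*}(et)\le w\{\ell:C_\ell<1/t\}=G(1/t)$. □

*Proof of Theorem 3(a).* In a general channel, different inputs $P_R^*$ may fail on unrelated sets of components. We therefore change the input only when $G$ has fallen by a fixed factor, so that the weights of these sets are summable.

Fix $b>1$ and $\xi\in[0,1)$, and let $\varepsilon_j=b^{-j-\xi}$ for integers $j$. If $\varepsilon_j<1$, put
$$P^{(j)}=P^*_{C(\varepsilon_j)},\qquad O_j=\{\ell:I_\ell(P^{(j)})<C(\varepsilon_j)\}.$$
If $\varepsilon_j\ge1$, let $P^{(j)}$ be uniform and $O_j=\Omega$. In both cases $w(O_j)\le\varepsilon_j$, by Lemma 1(b).

If $G(1/s)>0$, let $j(s)$ be the largest $j$ with $\varepsilon_j\ge G(1/s)$, and set $\sigma_\xi(s)=P^{(j(s))}$. By Lemma 1(b), every $\ell\notin O_{j(s)}$ satisfies
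$$I_\ell(\sigma_\xi(s))\ge C(\varepsilon_{j(s)})\ge1/s.$$
If $G(1/s)=0$, set $\sigma_\xi(s)=P^*_{1/s}$. Then $I_\ell(\sigma_\xi(s))\ge1/s$ for all $\ell$. The map $(\xi,s)\mapsto\sigma_\xi(s)$ is Borel.

If $G(1/t)=0$, then (11) gives $F_{\sigma_\xi}(et)=0$. Otherwise, since $j(s)$ is nondecreasing, (11) applies to every component outside $\bigcup_{j\ge j(t)}O_j$. Hence
$$F_{\sigma_\xi}(et)\le\sum_{j\ge j(t)}\varepsilon_j=\frac b{b-1}\,b^{U}\,G(1/t),\tag{12}$$
where $U\in[0,1)$ is the fractional part of $-\log_bG(1/t)-\xi$.

For $b=2$ and $\xi=0$, the right-hand side of (12) is at most $4G(1/t)$. For $b=e$ and uniformly distributed $\xi$, the variable $U$ is uniform and $\mathsf E\,e^U=e-1$. The right-hand side of (12) then has mean $eG(1/t)$. Both claims follow from (4). □

*Proof of (5) and (6).* The profile $E^*$ is achievable by Theorem 1. Fix $R$, put $t_0=1/R$, and define
$$g_\ell:=\int_{t_0}^\infty\boldsymbol 1\{I_\ell(\sigma^*(s))<1/s\}\,\frac{ds}s .$$
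By the definition of $\sigma^*$, the sum $\sum_\ell w_\ell g_\ell$ equals the right-hand side of (5).

For $t\ge t_0$ we have $J_\ell(\sigma^*,t)\ge\log(t/t_0)-g_\ell$, so $T_\ell(\sigma^*)\le t_0e^{1+g_\ell}$. The left-hand side of (5) is therefore
$$\int_{t_0}^\infty F_{\sigma^*}(es)\,\frac{ds}s=\sum_\ell w_\ell\Big(\log\frac{T_\ell(\sigma^*)}{et_0}\Big)^+\le\sum_\ell w_\ell g_\ell .$$
This proves (5). Multiplying (5) by $p^2R^{-p-1}$ and integrating over $R>0$ gives $e^{-p}m_p(E^*)\le m_p(G)$, which is (6). □

## Appendix A: Proof of Lemma 1

The function $g(R,P)=w\{\ell:I_\ell(P)<R\}$ is a nonnegative combination of indicators of open sets, so it is lower semicontinuous. Since $\mathcal P(\mathcal X)$ is compact, the minimum in (3) is attained and $G$ is lower semicontinuous.

The set $\{(R,P):g(R,P)=G(R)\}$ is Borel and has nonempty compact sections. By the Arsenin–Kunugui theorem [5, Theorem 18.18], a Borel set with nonempty $\sigma$-compact sections contains the graph of a Borel map. This proves (a).

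Replacing $I_\ell(P)\le R$ by $I_\ell(P)<R$ in (2) does not change the supremum. Thus $C(\varepsilon)=\sup\{R\mid G(R)\le\varepsilon\}$. Since $G$ is nondecreasing and lower semicontinuous, this supremum is attained, and (b) follows. □

## Appendix B: Proof of Lemma 3

Let $P_{i,m}$ be the average of $\sigma_i$ over $((m-1)/k,m/k]$. Draw all codeword symbols independently, with $X_{i,m}\sim P_{i,m}$. Choose densities $f_\ell(y|x)$ with respect to one measure dominating the countably many $W_\ell(\cdot|x)$, and define
$$S_{\ell,n}(i)=\sum_{m=1}^n\log\frac{f_\ell(Y_m|X_{i,m})}{\sum_xP_{i,m}(x)f_\ell(Y_m|x)}.$$
A ratio with zero denominator is set to zero.

Message $i$ *passes* at time $n$ if $S_{\ell,n}(i)>k+k^{3/4}$ for some $\ell\in\Omega$ with $\ell\le k$. The decoder outputs the first passing message, or an arbitrary one if none passes.

Suppose that $i$ is sent and the component is $\ell$. Consider the following events.

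1. $\ell>k$.
2. For some $n\le k^{5/4}$, we have $\big|S_{\ell,n}(i)-\sum_{m\le n}I_\ell(P_{i,m})\big|>k^{3/4}$.
3. Some $i'\ne i$ passes at some time $n\le k^{5/4}$.

By (1) and Kolmogorov's maximal inequality, event 2 has probability at most $Vk^{-1/4}$. For $i'\ne i$, the codeword of $i'$ is independent of the output. Hence $\mathsf E\exp S_{\ell',n}(i')\le1$ for every $\ell'$. By Markov's inequality and the union bound, event 3 has probability at most
$$2M\,k^{9/4}e^{-k-k^{3/4}}=2k^{9/4}e^{-k^{3/4}}.$$
The union of the three events therefore has probability at most
$$\delta_M:=w\{\ell:\ell>k\}+Vk^{-1/4}+2k^{9/4}e^{-k^{3/4}},$$
which tends to zero.

Let $\beta_i$ be the conditional probability of this union given the codebook. Fix a codebook for which the average of the $\beta_i$ is at most $\delta_M$.

If $J_\ell(\sigma_i,n/k)\ge a$, concavity gives $\sum_{m\le n}I_\ell(P_{i,m})\ge k+3k^{3/4}$. Outside the three events, $i$ is then the only passing message at time $n$. This proves the bound. Deleting messages can only shrink event 3. □

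## Appendix C: Proof of Lemma 5

With equality in (9), we have $T_1\le\dots\le T_L$. We may assume $T_L<\infty$, and we set $T_0=0$. Write $\sigma_j(s)$ for the probability of group $j$ at time $s$. Summing $J_\ell(\sigma,T_\ell)=1$ over $\ell$ gives
$$L=\sum_{m=1}^L\int_{T_{m-1}}^{T_m}\sum_{j\ge m}\sigma_j(s)\,\frac{j-m+1}{t_j}\,ds .$$
Since $xq^{-x}\le1/(e\log q)$ for $x\ge0$, the inner sum is at most $q/(e\,t_m\log q)$. Summation by parts yields
$$eL\log q\le q\sum_{m=1}^L\frac{T_m-T_{m-1}}{t_m}=(q-1)\sum_{m<L}\frac{T_m}{t_m}+q\,\frac{T_L}{t_L}.$$
The coefficients on the right sum to $Z=L(q-1)+1$. Dividing by $Z$ defines $(v_\ell)$ and $\lambda_L=eL(\log q)/Z$. For $q=1+L^{-1/2}$, we have $\lambda_L\to e$. □

## Appendix D: Proof of Proposition 1

Use Channel A as in the proof of Theorem 2(b). By (9), $H(t):=1-G(1/t)$ is the largest weight of a set $S$ with $\sum_{\ell\in S}t_\ell\le t$.

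Choose $j$ uniformly from $\{1,\dots,L\}$. Use group $j$ first, and then the other groups in decreasing order of index, giving each group $\ell$ the time $t_\ell$. By (4), it suffices to show that the expected weight complete at time $3t$ is at least $H(t)$. This is immediate if $t<t_1$ or $t\ge t_1+\dots+t_L$. Two cases remain.

(i) Suppose that $t_i\le t<t_{i+1}$ with $1\le i<L$. Then $H(t)\le w_1+\dots+w_i<w_{i+1}/L$. With probability $1/L$ we have $j=i+1$, and component $i+1$ is then complete at time $t_{i+1}\le qt\le3t$.

(ii) Suppose that $t_L\le t<t_1+\dots+t_L$. Let $i$ be the largest index with $t_i+\dots+t_L>t$. Every admissible $S$ omits some index $\ell\ge i$, so
$$H(t)\le1-w_i<w_i+\dots+w_L .$$
For every $j$, the components $i,\dots,L$ are all complete by time $t_j+t_i+(t_{i+1}+\dots+t_L)\le3t$. □
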